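# A Tight Sparse Margin Bound for Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how sparsity and a large margin *jointly* limit the generalisation error of a linear classifier. Let $\kappa$ be the squared ratio of the data radius to the margin on $m$ training examples. Suppose that, outside some set of $s$ examples, arbitrary deletions leave the learned classifier unchanged. We prove for every learning algorithm that, with probability at least $1-\delta$, the error is at most $(4\kappa\ln(1+s/\kappa)+2\ln(1/\delta)+18)/m$. Sparsity thus replaces the sample size inside the logarithm of the margin bound. This improves the sparse margin bound of Herbrich, Graepel and Shawe-Taylor, and it can be smaller by an unbounded factor than both the optimal margin bound and the optimal stable compression bound. A matching lower bound shows that the dependence on $\kappa$, $s$ and $m$ is correct. As $s/\kappa\to\infty$ we also obtain the exact leading constant, which is one.

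## 1 Introduction

This paper gives a generalisation error bound for linear classifiers in which sparsity and margin together achieve more than either can alone. Such a combination was the aim of Herbrich, Graepel and Shawe-Taylor [7]. Let the data lie in a ball of radius $\varsigma$, let the learned classifier have margin $\gamma$ on $m$ examples, and put $\kappa=\varsigma^2/\gamma^2$. If the classifier can be reconstructed from the $d$ examples with non-zero expansion coefficients, their Theorem 3.3 bounds its error, with probability at least $1-\delta$, by

$$\frac{2}{m-d}\left(\lceil4\kappa\rceil\ln\frac{em}{\lceil4\kappa\rceil}+2\ln m+\ln\frac2\delta\right).\tag{1.1}$$

Since then each criterion has been settled separately. Following Grønlund, Kamma and Larsen [4], Larsen and Schalburg [9] proved the optimal bound in terms of the margin. Bousquet, Hanneke, Moran and Zhivotovskiy [2] proved the optimal bound in terms of the size $s$ of a *stable* compression set, that is, a set outside which examples can be deleted without effect. Data dependent and sharper versions of the latter appear in [5, 3]. The two bounds are, respectively,

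$$O\left(\frac{\kappa\ln(em/\kappa)+\ln(1/\delta)}{m}\right)\qquad\text{and}\qquad O\left(\frac{s+\ln(1/\delta)}{m}\right).\tag{1.2}$$

The first already has the order of (1.1) and uses no sparsity. This leaves the question whether knowing both quantities is worth more than taking the smaller of the two bounds.

We show that it is. The correct complexity term is

$$\Psi=\kappa\ln\left(1+\frac s\kappa\right).\tag{1.3}$$

It exceeds neither $s$ nor $\kappa\ln(1+m/\kappa)$. At $s=\kappa\ln(m/\kappa)$, both complexity terms in (1.2) have order $\kappa\ln(m/\kappa)$, whereas $\Psi$ has order $\kappa\ln\ln(m/\kappa)$. The result applies to every algorithm, since one may always take $s=m$. Even that choice improves (1.1) and lowers its leading constant from 8 to the optimal value 1. For many algorithms one may take $s=d$.

Two results of Hanneke and Kontorovich are related. In [5] they bound the error of consistent classifiers from a class of finite VC dimension with a compression size inside the logarithm. Their compression set must determine the whole version space, while ours determines a single classifier in a space of arbitrary dimension. In [6] they prove the rate $(\kappa+\ln(1/\delta))/m$ for the hard margin Support Vector Machine without threshold, using its optimality conditions. We do not improve the order of their bound for that particular algorithm. Our lower bound shows that their rate does not extend to stable large margin algorithms in general.

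Like Littlestone and Warmuth [10] and like [7], we test the classifier on training examples that it does not need. In [2] these are selected by their indices. We select them by their *location*, withholding the examples that fall into a random region. Because of the margin, a Gaussian halfspace can cover most of the error set while avoiding the $s$ examples that matter. We account for the choice of region by a PAC-Bayesian argument [11]. Shifted Gaussian posteriors were used for margin bounds in [8], and conditioned ones in [12]. There the random function approximates the classifier. Here it selects a test set, and so it has to be controlled on only $s$ training examples.

Section 2 fixes the setting. Section 3 contains the upper and lower bounds and a numerical comparison. The longer proofs are collected in Appendix A.

Throughout, $\mathbf P$ and $\mathbf E$ stand for probability and expectation, $\mathrm{KL}$ for relative entropy, and $\Phi$ for the standard normal distribution function. We write $\psi(a)=2\Phi(a)-1$ and $[m]=\{1,\dots,m\}$.

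## 2 Preliminaries

Let $P$ be a distribution on $\mathcal Z=\mathcal X\times\{-1,+1\}$, and let the training set $Z=(z_1,\dots,z_m)$, $z_i=(x_i,y_i)$, be drawn iid from $P$. A fixed feature map $\phi$ takes $\mathcal X$ into a separable Hilbert space $\mathcal K$. We assume $\|\phi(x)\|\le\varsigma$ almost surely, and hence, after discarding a null set, everywhere. A *linear classifier* is a function $f(x)=\langle w,\phi(x)\rangle+b$. Its error set and its *generalisation error* are

$$\mathrm{Err}(f)=\{(x,y):yf(x)\le0\},\qquad R[f]=P(\mathrm{Err}(f)).$$

It *attains the margin* $\gamma>0$ on $(x,y)$ if $w\ne0$ and $yf(x)\ge\gamma\|w\|$.

A *learning algorithm* is a measurable map assigning a linear classifier $f_Z$ to every finite sequence $Z$ of examples, including the empty one. We fix such an algorithm. It may depend on the order of the examples, and $w$ need not lie in their span. For $J\subseteq[m]$ let $Z_J$ be the subsequence indexed by $J$.

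Following [2], we call $I\subseteq[m]$ a *stable set* for $Z$ if

$$f_{Z_J}=f_Z\ \text{ whenever } I\subseteq J\subseteq[m],\qquad\text{and}\qquad z_i\notin\mathrm{Err}(f_Z)\ \text{ for all } i\notin I.\tag{2.1}$$

The set $[m]$ is always stable. Smaller stable sets arise in two common ways.

- Suppose the algorithm returns the best classifier, under any fixed total order, subject to $y_if(x_i)\ge1$ for all $i$. Then every $I$ with $f_{Z_I}=f_Z$ is stable, because the feasible set for $J$ lies between those for $[m]$ and for $I$. This covers the minimisation of any fixed regulariser, convex or not. For these algorithms the reconstruction assumption of [7] supplies a stable set of size $d$.
- Suppose the algorithm cycles through the data until no example triggers an update, and every misclassified example triggers one. If its state changes only at updates, as for the perceptron and its margin variants, then the examples that ever trigger an update form a stable set.

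Given a stable set $I$ and a number $\gamma\in(0,\varsigma]$, we write

$$s=|I|,\qquad\kappa=\frac{\varsigma^2}{\gamma^2}\ge1,\qquad k=\big|\{i\in I: f_Z\text{ does not attain the margin }\gamma\text{ on }z_i\}\big|,$$

and define $\Psi$ by (1.3). Margins outside $I$ play no role. The hard margin setting of [7] has $k=0$.

To choose parameters after seeing the data we use the following form of the PAC-Bayesian argument [11].

**Lemma 2.1 (Change of Measure Lemma).** *Let $\omega\sim\pi$ be independent of $Z$, and let $V(\omega,Z)\ge0$ satisfy $\mathbf P_{\omega,Z}(V\ge\varepsilon)\le e^{-m\varepsilon}$ for all $\varepsilon>0$. Fix $\lambda,\delta\in(0,1)$. With probability at least $1-\delta$ over $Z$, every probability measure $\rho$ satisfies*

$$\lambda m\,\mathbf E_{\omega\sim\rho}V(\omega,Z)\le\mathrm{KL}(\rho\|\pi)+\ln\frac1{(1-\lambda)\delta}.$$

## 3 A Tight Sparse Margin Bound

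Fix a region $W\subseteq\mathcal Z$ and train only on the examples outside it. The examples inside $W$ then form a test set for the errors made in $W$. If $W$ contains no member of a stable set, the classifier being tested is $f_Z$ itself. The next lemma lets us choose $W$ afterwards, and it allows a few members of the stable set to lie in $W$ at a constant cost each.

**Lemma 3.1 (Test Region Lemma).** *Fix a jointly measurable family of regions $W_\omega\subseteq\mathcal Z$, a prior $\pi$ for $\omega$, and $\theta,\lambda,\delta\in(0,1)$. With probability at least $1-\delta$ over $Z$,*

$$\lambda(1-\theta)m\,\mathbf E_{\omega\sim\rho}P\big(\mathrm{Err}(f_Z)\cap W_\omega\big)\le\mathrm{KL}(\rho\|\pi)+|I_0|\ln\frac1\theta+\ln\frac1{(1-\lambda)\delta}$$

*for all stable sets $I$, all $I_0\subseteq I$, and all $\rho$ under which almost surely $z_i\notin W_\omega$ for every $i\in I\setminus I_0$.*

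The single region $W=\mathcal Z$ with $I_0=I$ gives

$$\lambda(1-\theta)m\,R[f_Z]\le s\ln\frac1\theta+\ln\frac1{(1-\lambda)\delta},\tag{3.1}$$

which is a version of the known stable compression bound. The margin makes better regions available.

**Lemma 3.2 (Gaussian Region Lemma).** *Fix $\beta\ge0$ and $h>0$. There are regions $W_\omega$ and a prior $\pi$ with the following property. Let $f$ be any linear classifier that attains the margin $\gamma\in(0,\varsigma]$ on a set $S$ of at most $s$ examples, and let $a>0$. Then some probability measure $\rho$ satisfies*

1. *$S\cap W_\omega=\emptyset$ for $\rho$-almost all $\omega$;*
2. *$\rho\{\omega:z\in W_\omega\}\ge\Phi(\beta)$ for every $z\in\mathrm{Err}(f)$;*
3. *$\mathrm{KL}(\rho\|\pi)\le\frac\kappa2(a+\beta+2h)^2+s\ln\frac1{\psi(a)}+\ln\frac4{h^2}$.*

Balancing the first two terms in property 3 produces the logarithm of $s/\kappa$.

**Theorem 3.3 (Parametric sparse margin bound).** *Fix $\beta\ge0$, $h>0$ and $\theta,\lambda,\delta\in(0,1)$. With probability at least $1-\delta$ over $Z$, for all stable sets $I$ and all $\gamma\in(0,\varsigma]$,*

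$$R[f_Z]\le\frac{\frac\kappa2(a+\beta+2h)^2+\kappa+k\ln\frac1\theta+\ln\frac4{h^2(1-\lambda)\delta}}{\lambda(1-\theta)\Phi(\beta)\,m},\qquad a=\sqrt{2\ln\Big(1+\frac s{2\kappa}\Big)}.\tag{3.2}$$

*Proof.* Apply Lemma 3.1 to the regions of Lemma 3.2. Let $I_0$ consist of the $k$ indices at which the margin is not attained, and let $S=\{z_i:i\in I\setminus I_0\}$. By property 2 and Fubini's theorem,
$$\mathbf E_\rho P(\mathrm{Err}(f_Z)\cap W_\omega)\ge\Phi(\beta)R[f_Z].$$
Suppose $s\ge1$. The square $[-a,a]^2$ contains the disc of radius $a$. Comparing their standard Gaussian measures gives $\psi(a)^2\ge1-e^{-a^2/2}=s/(s+2\kappa)$. Hence

$$s\ln\frac1{\psi(a)}\le\frac s2\ln\Big(1+\frac{2\kappa}s\Big)\le\kappa,$$

and (3.2) follows from property 3. If $s=0$, let $a\downarrow0$ in Lemma 3.2. □

Suitable choices of the parameters give our main result.

**Theorem 3.4 (Tight sparse margin bound).** *Fix any learning algorithm, any $P$ with $\|\phi(x)\|\le\varsigma$ almost surely, and $\delta\in(0,1)$. Each of the following statements holds with probability at least $1-\delta$ over $Z$, simultaneously for all stable sets $I$ and all $\gamma\in(0,\varsigma]$.*

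*(a) The generalisation error satisfies*

$$R[f_Z]\le\frac{4\kappa\ln\left(1+\frac s\kappa\right)+4k+2\ln\frac1\delta+18}{m}.\tag{3.3}$$

*(b) For any fixed $\eta\in(0,1]$, with a constant $C_\eta$ depending only on $\eta$,*

$$R[f_Z]\le\frac{(1+\eta)\left(\kappa\ln\left(1+\frac s\kappa\right)+\ln\frac1\delta\right)+C_\eta(\kappa+k)}m.\tag{3.4}$$

*(c) With $\Lambda=\Psi+\ln(e/\delta)$ and a universal constant $C$,*

$$R[f_Z]\le\frac km+C\,\frac{\sqrt{k\Lambda}+\Lambda}m.\tag{3.5}$$

*Proof.* (a) We use (3.1) and (3.2), each with $\delta/2$ in place of $\delta$.

In (3.1) take $\theta=0.45$ and $\lambda=10/11$. This gives $mR[f_Z]\le1.6s+2\ln(22/\delta)$. If $s\le4\kappa$, concavity of the logarithm gives $4\Psi\ge s\ln5\ge1.6s$, and (3.3) follows.

In (3.2) take $\beta=0.4$, $h=0.1$, $\theta=e^{-2}$ and $\lambda=0.9$. Since $\Phi(0.4)>0.655$, the denominator exceeds $m/2$. The last two terms of the numerator are $2k$ and $\ln(8000/\delta)\le9+\ln(1/\delta)$. If $s>4\kappa$, then $a>\sqrt{2\ln3}>1.48$, so that $(a+0.6)^2\le2a^2$. Therefore

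$$\tfrac12(a+0.6)^2+1\le2\ln\Big(1+\frac s{2\kappa}\Big)+2\ln\frac53\le2\ln\Big(1+\frac s\kappa\Big),$$

where the last step again uses $s>4\kappa$. The first two terms of the numerator thus sum to at most $2\Psi$, which proves (3.3).

(b) Define $\varepsilon$ by $(1+\varepsilon)^4=1+\eta$. In (3.2) take $h=1$ and $\lambda=1-\theta=\Phi(\beta)=1/(1+\varepsilon)$, so that the denominator is $m/(1+\varepsilon)^3$. Since $\kappa a^2/2\le\Psi$,

$$\frac\kappa2(a+\beta+2)^2\le(1+\varepsilon)\Psi+\frac\kappa2\Big(1+\frac1\varepsilon\Big)(\beta+2)^2.$$

As $\kappa\ge1$, all terms other than those in $\Psi$ and $\ln(1/\delta)$ are absorbed by $C_\eta(\kappa+k)$.

(c) Apply (a) with $\delta/2$. For each $p\in\{\frac12,\frac14,\dots\}$ apply (3.2) with $p\delta/2$ in place of $\delta$, with $h=1$ and with $\theta=\lambda=\Phi(\beta)=1-p$. The total failure probability is at most $\delta$.

If $s\le\kappa$, then $k\le s\le\Psi/\ln2$, and (a) suffices. Otherwise $\kappa\le\Psi/\ln2$. We have $\beta^2\le2\ln(1/p)$ and

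$$\frac{-\ln(1-p)}{p(1-p)^2}\le(1-p)^{-3}\le1+14p.$$

So (3.2) yields, with a universal constant $C'$,

$$mR[f_Z]\le k+14pk+\frac{C'}p\Big(\Lambda+\kappa\ln\frac1p\Big).$$

Choose the largest $p$ with $p^2k\le\Lambda$. Then $pk\le\sqrt{k\Lambda}$ and $1/p\le2\max\{1,\sqrt{k/\Lambda}\}$. Since $k/\Lambda\le s/(\kappa\ln2)$, we also have $\kappa\ln(1/p)=O(\Psi)$. This proves (3.5). □

Even the trivial stable set $I=[m]$ makes (3.3) smaller than (1.1), whenever $\lceil4\kappa\rceil\le m$ and (1.1) is at most one. To see this, put $r=m/\kappa\ge4$. Since $x\ln(em/x)$ increases on $(0,m]$, the value of (1.1) is at least

$$\frac{8\kappa\ln(er/4)+4\ln m+2\ln(1/\delta)}m.$$

If this is at most one, then $8\ln(er/4)\le r$, which forces $m\ge r>21$. In that range $8\ln(er/4)>4\ln(1+r)+8$ and $4\ln m>12$, and the claim follows. Table 1 shows the gain when a small stable set is available.

| $\kappa$ | $s=d$ | eqn. (1.1) | eqn. (3.3) |
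|---|---|---|---|
| 10 | 200 | 953 | 146 |
| 10 | 1 000 | 954 | 209 |
| 100 | 2 000 | 7 136 | 1 242 |
| 100 | 10 000 | 7 194 | 1 870 |

*Table 1: The bounds multiplied by $m$ and rounded, for $m=10^6$, $\delta=0.05$ and $k=0$. On this scale the compression bound (3.1) exceeds $s$ for every choice of its parameters.*

The term $\Psi$ cannot be reduced, even for the algorithms considered in [7]. Call an algorithm *reconstructible* if it is permutation invariant, expands $w$ in the training examples, and returns the same classifier when run on its *support*, the examples with non-zero coefficients.

**Theorem 3.5 (Lower bound).** *Let $\kappa\ge1$ and $2\le s\le m$ be integers, and put $r=s/\kappa$. There are a distribution with $\varsigma=1$ and a reconstructible algorithm, whose support is always a stable set of size at most $s$, with the following properties.*

*(a) With probability at least $1/65$, $f_Z$ attains the margin $\kappa^{-1/2}$ on all of $Z$ and $R[f_Z]\ge\Psi/(24m)$.*

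*(b) If $r\ge e^8$, then with probability at least $1-128/\ln r$, $f_Z$ attains that margin on all of $Z$ and*

$$R[f_Z]\ge\frac{\kappa(\ln r-2\ln\ln r-1)}m.$$

*(c) The same classifiers are returned by a second reconstructible algorithm, whose support has size at most $\kappa$ but need not be stable.*

Part (a) matches the complexity term in (3.3). Part (b) shows that the leading constant in (3.4) is optimal as $s/\kappa\to\infty$, for every integer $\kappa$.

Part (c) explains why sparsity has to be measured by a stable set. Taking $s=m$ gives an algorithm with $d\le\kappa$ whose error is at least $(1-o(1))\kappa\ln(m/\kappa)/m$. For given budgets $d$ and $\kappa$, we may apply this with $\min\{d,\kappa\}$ in place of $\kappa$. Under reconstructibility alone, therefore, no bound can beat the order of the better of the margin bound and the compression bound $O(d\ln(em/d)/m)$ of [10].

## 4 Conclusion

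For linear classifiers with margin parameter $\kappa$ and a stable set of size $s$, the worst case generalisation error has order $\kappa\ln(1+s/\kappa)/m$, with leading constant one when $s/\kappa$ is large. The optimal margin and stable compression rates are the two extreme cases of this formula, and between them it is smaller than both. The gain comes from choosing the test examples by their position in feature space. We have not determined the exact constant for bounded $s/\kappa$, and we do not claim that the square root term in (3.5) is optimal.

## A Proofs

### A.1 Proof of Lemma 2.1

The variable $mV$ is stochastically dominated by a standard exponential variable, so $\mathbf E_Z\mathbf E_\pi e^{\lambda mV}\le1/(1-\lambda)$. By Markov's inequality, with probability at least $1-\delta$ over $Z$,
$$\mathbf E_\pi e^{\lambda mV}\le\frac1{(1-\lambda)\delta}.$$
For each such $Z$ and every $\rho$, apply the Donsker–Varadhan inequality $\mathbf E_\rho F\le\mathrm{KL}(\rho\|\pi)+\ln\mathbf E_\pi e^F$ to $F=\lambda mV$. □

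### A.2 Proof of Lemma 3.1

Let $M_1,\dots,M_m$ be independent Bernoulli variables with mean $\theta$, independent of $Z$ and $\omega$. Call the index $i$ *withheld* if $M_i=0$ and $z_i\in W_\omega$. Let $J$ be the set of indices that are not withheld, and put $T=\mathrm{Err}(f_{Z_J})$. Define

$$V=\begin{cases}(1-\theta)P(T\cap W_\omega)&\text{if no withheld example lies in }T,\\0&\text{otherwise.}\end{cases}$$

Fix $\omega$ and put $q=(1-\theta)P(W_\omega)$. Since $V\le q$, it is enough to bound $\mathbf P(V\ge\varepsilon)$ for $0<\varepsilon\le q$.

The pairs $(z_i,M_i)$ are iid, and whether $i$ is withheld depends only on its own pair. Hence $m-|J|$ is binomial with parameters $m$ and $q$. Moreover, given $J$ and $Z_J$, the withheld examples are iid with law $P(\cdot\mid W_\omega)$. This conditioning determines $T$. If $(1-\theta)P(T\cap W_\omega)\ge\varepsilon$, each withheld example lies in $T$ with conditional probability at least $\varepsilon/q$. Therefore

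$$\mathbf P(V\ge\varepsilon\mid\omega)\le\mathbf E\Big(1-\frac\varepsilon q\Big)^{m-|J|}=\Big(1-q+q\Big(1-\frac\varepsilon q\Big)\Big)^m\le e^{-m\varepsilon}.$$

Lemma 2.1 thus applies with $(\omega,M)$ as the auxiliary variable.

Given $I$, $I_0$ and $\rho$, take as posterior the product of $\rho$ and the law of $M$ conditioned on $M_i=1$ for all $i\in I_0$. Its relative entropy with respect to the prior is $\mathrm{KL}(\rho\|\pi)+|I_0|\ln(1/\theta)$. Under this posterior $J\supseteq I$ almost surely. By (2.1), $T$ then equals $\mathrm{Err}(f_Z)$ and contains no withheld example. So $V=(1-\theta)P(\mathrm{Err}(f_Z)\cap W_\omega)$ almost surely, and the lemma follows. □

*Remark.* Approximate stability suffices. Fix $\tau\ge0$ in advance, and replace (2.1) by the conditions that $|f_{Z_J}-f_Z|\le\tau$ pointwise for all $J\supseteq I$ and that $y_if_Z(x_i)>2\tau$ for all $i\notin I$. Run the proof with $T=\{(x,y):yf_{Z_J}(x)\le\tau\}$. For $J\supseteq I$ this set contains $\mathrm{Err}(f_Z)$ and no withheld example. Lemma 3.1 and Theorems 3.3 and 3.4 therefore hold unchanged.

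### A.3 Proof of Lemma 3.2

We need the following inequality from [13].

**Lemma A.1 (Šidák's inequality).** *If $\xi_0,\dots,\xi_n$ are centred and jointly Gaussian and $c_0,\dots,c_n>0$, then*

$$\mathbf P(|\xi_i|\le c_i\text{ for }0\le i\le n)\ge\mathbf P(|\xi_0|\le c_0)\,\mathbf P(|\xi_i|\le c_i\text{ for }1\le i\le n).$$

*Proof of Lemma 3.2.* Rescale so that $\varsigma=1$. Then $\gamma\le1$ and $\kappa=\gamma^{-2}$.

*The prior.* Let $(e_n)$ be an orthonormal basis of $\mathcal K$. For a real sequence $g=(g_n)$ put $G(v)=\sum_ng_n\langle v,e_n\rangle$, with value zero if the series diverges. Let $\omega=(g,j)$ with $j\in\mathbb Z$. Under $\pi$ the $g_n$ are independent standard normal variables, and $j$ is independent of them with probabilities $\tanh(h^2/4)\,e^{-h^2|j|/2}$. These probabilities sum to one. Define

$$W_\omega=\big\{(x,y):y\big(G(\phi(x))+jh\big)\le\beta+h/2\big\}.$$

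*Normalising the classifier.* We can find $(w,b)$ with $\|w\|\le1$ and $|b|\le2$ such that $y(\langle w,\phi(x)\rangle+b)$ is at least $\gamma$ on $S$ and at most $0$ on $\mathrm{Err}(f)$. If the weight vector of $f$ is zero, then $S$ is empty and $(0,0)$ will do. Otherwise divide $f$ by the norm of its weight vector. If now $|b|>2$, replace $b$ by $2\,\mathrm{sign}(b)$. This preserves the sign of the function and leaves its absolute value at least $1\ge\gamma$.

*The posterior.* Put $t=(a+\beta+h)/\gamma$, and let $j_0$ be an integer nearest to $tb/h$. Let $Q$ be the law under which the $g_n$ are independent normal variables with means $t\langle w,e_n\rangle$ and variance one. Under $Q$,
$$\xi(v)=G(v)-t\langle w,v\rangle$$
is a centred Gaussian process, and $\xi(v)$ has variance $\|v\|^2$. By the Cameron–Martin formula, the density of $Q$ with respect to the prior law of $g$ is $\exp(t\xi(w)+t^2\|w\|^2/2)$. Consider the event

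$$B=\{|\xi(\phi(x))|<a\text{ for all }(x,y)\in S\}.$$

As $a>0$, making these inequalities non-strict changes $B$ only by a null set. All the variances are at most one, so repeated use of Lemma A.1 gives $Q(B)\ge\psi(a)^s$.

Let $\rho$ draw $g$ from $Q(\cdot\mid B)$ and set $j=j_0$. The event $B$ is invariant under $\xi\mapsto-\xi$, so every $\xi(v)$ has a symmetric law under $\rho$. For every example $(x,y)$,

$$\Big|\,y\big(G(\phi(x))+j_0h\big)-ty\big(\langle w,\phi(x)\rangle+b\big)-y\,\xi(\phi(x))\Big|\le\frac h2.\tag{A.1}$$

*Property 1.* For $(x,y)\in S$, on the event $B$, inequality (A.1) gives
$$y\big(G(\phi(x))+j_0h\big)>t\gamma-a-h/2=\beta+h/2.$$
Thus $(x,y)\notin W_\omega$.

*Property 2.* Let $(x,y)\in\mathrm{Err}(f)$. By (A.1), it belongs to $W_\omega$ whenever $y\,\xi(\phi(x))\le\beta$. We have $\rho(|\xi(\phi(x))|\le\beta)\ge\psi(\beta)$, by Lemma A.1 if $\beta>0$ and trivially if $\beta=0$. By symmetry,
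$$\rho\big(y\,\xi(\phi(x))>\beta\big)\le\frac{1-\psi(\beta)}2=1-\Phi(\beta).$$

*Property 3.* Symmetry gives $\mathbf E_\rho\xi(w)=0$, and hence

$$\mathrm{KL}(\rho\|\pi)=\ln\frac1{Q(B)}+\frac{t^2\|w\|^2}2+\frac{h^2|j_0|}2+\ln\coth\frac{h^2}4.$$

Now $|j_0|\le2t/h+1/2$, and $\coth u\le e^u/u$ for $u>0$. The right-hand side is therefore at most

$$s\ln\frac1{\psi(a)}+\frac{(t+h)^2}2+\ln\frac4{h^2}.$$

Finally, $t+h\le(a+\beta+2h)/\gamma$ because $\gamma\le1$. □

### A.4 Proof of Theorem 3.5

As in the lower bounds of [1, 4], the classifier will err on rare points that the sample misses. We arrange these points in antipodal pairs, so that the weight vector has an expansion in the training examples.

*The distribution.* Let $\mathcal X=\{0,\pm e_1,\dots,\pm e_n\}\subset\mathbb R^n$, let $\phi$ be the identity, and let every label be $+1$. Each point $\pm e_j$ has probability $p$, and the origin has the remaining probability. We shall choose $n$ and $p$ with $2n\le s$ and $2np\le1$.

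*The algorithms.* Call the pair $\{e_j,-e_j\}$ *full*, *split* or *empty* according as two, one or none of its members occur in the sample. Let $N$ be the number of split pairs, and *select* the $\min\{N,\kappa\}$ split pairs with the smallest indices. Let $w$ be the sum of their observed members, and return $f_Z(x)=\langle w,x\rangle+1$.

We have $\|w\|^2\le\kappa$ and $f_Z\ge1$ on the sample, so the margin $\kappa^{-1/2}$ is attained whenever $N\ge1$. The errors are exactly the missing members of the selected pairs. Thus

$$R[f_Z]=p\min\{N,\kappa\}.\tag{A.2}$$

These errors have $f_Z(x)=0$. A slightly smaller threshold would make them strict, at an arbitrarily small cost in margin.

The first algorithm gives coefficient one to a single copy of each observed member of a selected or full pair, and coefficient zero to all other examples. The contributions of a full pair cancel, so this is an expansion of $w$ with at most $2n\le s$ terms. Deleting examples outside the support leaves the full, empty and selected pairs as they are. An unselected split pair stays split or becomes empty, and neither outcome changes the selection. The support is therefore stable, and the algorithm is reconstructible.

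The second algorithm gives coefficient one only to a single copy of the observed member of each selected pair. Run on these at most $\kappa$ examples, it selects the same pairs. This proves (c).

*The number of split pairs.* Put $u=(1-p)^m$ and $\mu=2nu$, and suppose $u\le1/2$. Write $N=U-2D$, where $U$ counts the missing points among the $\pm e_j$ and $D$ counts the empty pairs. Both are sums of indicators with non-positive pairwise covariances, because disjoint sets of probability $x$ each are both missed with probability $(1-2x)^m\le(1-x)^{2m}$. Hence

$$\operatorname{Var}U\le\mathbf EU=\mu,\qquad\operatorname{Var}D\le\mathbf ED\le nu^2\le\mu/4.$$

It follows that $\mathbf EN\ge\mu/2$ and $\operatorname{Var}N\le4\mu$. Cantelli's inequality gives

$$\mathbf P(N>\mu/4)\ge\frac\mu{\mu+64}.\tag{A.3}$$

*The case $r\ge e^8$.* Put $\ell=\ln r$ and $n=\lfloor s/(2\ell)\rfloor$, and choose $p$ so that $u=\ell^2/r\le1/2$. Since $mp\le\ln(1/u)\le\ell$, we have $2np\le s/m\le1$. Since $n\ge s/(4\ell)$, we have $\mu\ge\kappa\ell/2\ge4\kappa$. By (A.3), the event $N>\kappa$ has probability at least $\max\{1/65,\,1-128/\ell\}$. Using $1-e^{-x}\ge x-x^2/2$ and $\ell^2\le r\le m$, we obtain

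$$mp\ge\ln\frac1u-\frac{\ell^2}{2m}\ge\ell-2\ln\ell-1.$$

Together with (A.2) this proves (b). It also proves (a) in this case, because $\ell-2\ln\ell-1\ge\frac13\ln(1+r)$ for $\ell\ge8$.

*The case $r<e^8$.* Put $n=\lfloor s/2\rfloor$ and $p=1-2^{-1/m}$. Then $u=1/2$ and $1/2\le mp\le\ln2$, so $2np\le1$. Also $\mu=n\ge\max\{1,s/3\}$. By (A.2) and (A.3), with probability at least $1/65$ we have $N\ge1$ and

$$R[f_Z]\ge\frac{\min\{s/12,\kappa\}}{2m}.$$

Since $\Psi\le\min\{s,9\kappa\}$, the right-hand side is at least $\Psi/(24m)$. This completes the proof of (a). □
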